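# A SHORT CONVERGENCE PROOF FOR THE LAVRENTIEV TYPE REGULARIZATION OF ELLIPTIC BOUNDARY CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Tröltzsch and Yousept for the Lavrentiev type regularization of linear-quadratic elliptic boundary control problems with state constraints is given a short proof. The problem is assumed to be feasible and to have a positive control cost. The regularized optimal controls are shown to converge strongly if the Lavrentiev parameter $\lambda$ tends to zero and the penalty parameter $\varepsilon>0$ satisfies $\varepsilon=O(\lambda)$ and $\lambda^2/\varepsilon\to0$. This includes every parameter rule of the original theorem. The proof consists of one identity and two applications of one elementary lemma. It works in any dimension and uses no Slater point, no density argument, no compactness of the control-to-state mapping, and no spectral theory.

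**Key words.** Boundary control, state constraints, Lavrentiev type regularization, source representation, strong convergence.

**AMS subject classifications.** 49J20, 49N10, 65K10.

## 1. Introduction

This paper is concerned with the regularization of the boundary control problem

$$(P)\qquad \text{minimize }\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Gamma u^2\,ds,$$

where $\alpha>0$, the state $y$ is determined from the control $u$ by

$$Ay=0\ \text{ in }\Omega,\qquad \partial_n y=u\ \text{ on }\Gamma, \tag{1.1}$$

and the state is required to satisfy

$$y_a\le y\le y_b\quad\text{a.e. in }\Omega. \tag{1.2}$$

For distributed controls, Meyer, Rösch, and Tröltzsch [5] regularized (1.2) by putting $\lambda u+y$ in place of $y$. This sum has no meaning if $u$ is defined only on $\Gamma$. Tröltzsch and Yousept [8] therefore wrote $u=S^\star v$, where $S$ is the control-to-state mapping and $v$ is a function on $\Omega$. They imposed the bounds on $\lambda v+SS^\star v$ and added $\frac\varepsilon2\|v\|^2_{L^2(\Omega)}$ to the objective. Parabolic versions of this method are studied in [6, 7].

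The main result of [8], Theorem 3.4, states that the regularized optimal controls converge strongly in $L^2(\Gamma)$ to the solution $\bar u$ of $(P)$ as $\lambda\to0$. It assumes that $\Omega$ is two-dimensional, that a Slater condition holds, and that

$$\varepsilon=\sigma_0\lambda^{1+\sigma_1},\qquad \sigma_0>0,\quad 0\le\sigma_1<1. \tag{1.3}$$

Its proof approximates $\bar u$ by images under $S^\star$ of continuous functions. These are shifted in the direction of a Slater point to restore feasibility, and two limits are then taken in succession. Later, the same authors [9] extended the result to higher dimensions by means of the spectral theorem for compact normal operators.

We give a proof that needs neither of these techniques. The solution $w$ of

$$\lambda w+SS^\star w=S\bar u \tag{1.4}$$

is feasible for the regularized problem, and testing (1.4) with $w$ yields all the estimates required. It remains to know that almost feasible, almost optimal controls for $(P)$ are close to $\bar u$. We use this fact twice, first for the comparison control $S^\star w$ and then for the regularized optimal control. The first use does the work of a density or spectral argument.

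The ingredients have clear precedents. The function $S^\star w$ is the classical Tikhonov approximation of $\bar u$, cf. [2, Chapter 5], and the stability fact is well-posedness in the sense of Levitin and Polyak [3]. As we recall it, a comparison element defined by a resolvent is used for distributed controls by Meyer, Prüfert, and Tröltzsch [4]. The closest work is [9], which we know only from its abstract and which may well use (1.4) too. We therefore claim no priority for (1.4) or for the weaker hypotheses of our theorem. The contribution of this paper is the short proof.

Section 2 fixes the setting and lists the textbook facts that we use. Section 3 contains the complete proof, and Section 4 discusses its scope.

## 2. General assumptions and notation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$. The data are $\alpha>0$, $y_d\in L^2(\Omega)$, and $y_a,y_b\in\mathcal C(\bar\Omega)$ with $y_a<y_b$. The operator

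$$Ay=-\sum_{i,j=1}^N D_i(a_{ij}D_jy)+c_0y$$

is uniformly elliptic with $a_{ij}\in\mathcal C^{0,1}(\bar\Omega)$, and $c_0\in L^\infty(\Omega)$ is nonnegative and not identically zero. The symbol $\partial_n$ stands for the co-normal derivative. Norms and inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ carry the subscripts $\Omega$ and $\Gamma$.

By the Lax–Milgram lemma and the trace theorem, the weak solution of (1.1) defines a bounded linear operator

$$S:L^2(\Gamma)\to L^2(\Omega),\qquad u\mapsto y.$$

Its adjoint is denoted by $S^\star$. Nothing else about (1.1) will be used. We set

$$f(u)=\frac12\|Su-y_d\|_\Omega^2+\frac\alpha2\|u\|_\Gamma^2,\qquad K=\{y\in L^2(\Omega)\mid y_a\le y\le y_b\ \text{a.e. in }\Omega\}.$$

The set $K$ is closed and convex, and $(P)$ is the problem of minimizing $f(u)$ subject to $Su\in K$. As in [8], we assume throughout that $(P)$ has a feasible control.

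**2.1. Standard results.** In a Hilbert space, bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and continuous convex functionals are weakly lower semicontinuous. Consequently, a continuous, strictly convex, and coercive functional has exactly one minimizer on any nonempty closed convex set. In particular, $(P)$ has a unique solution $\bar u$.

For $\lambda>0$ we have $(\lambda v+SS^\star v,v)_\Omega\ge\lambda\|v\|_\Omega^2$. Hence $\lambda I+SS^\star$ is bijective on $L^2(\Omega)$ by the Lax–Milgram lemma.

## 3. Regularization

For $\lambda>0$ and $\varepsilon>0$, the regularized problem of [8] reads

$$(P_{\lambda,\varepsilon})\qquad\begin{cases}\text{minimize }\ f(S^\star v)+\dfrac\varepsilon2\|v\|_\Omega^2\quad\text{over } v\in L^2(\Omega)\\[4pt] \text{subject to }\ \lambda v+SS^\star v\in K.\end{cases}$$

### 3.1. Two auxiliary results

We begin with the comparison element.

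**Lemma 3.1.** *Let $w\in L^2(\Omega)$ be the solution of (1.4) and put $\hat u=S^\star w$. Then $w$ is feasible for $(P_{\lambda,\varepsilon})$, and*

$$\lambda\|w\|_\Omega^2=(\bar u-\hat u,\hat u)_\Gamma. \tag{3.1}$$

*In particular,*

$$\|\hat u\|_\Gamma\le\|\bar u\|_\Gamma,\qquad \|\lambda w\|_\Omega\le\sqrt\lambda\,\|\bar u\|_\Gamma. \tag{3.2}$$

*Proof.* Feasibility holds because $S\bar u\in K$. Equation (1.4) says that $\lambda w=S(\bar u-\hat u)$, and taking the inner product with $w$ gives (3.1). Thus $\|\hat u\|_\Gamma^2+\lambda\|w\|_\Omega^2\le\|\bar u\|_\Gamma\|\hat u\|_\Gamma$, which implies both bounds in (3.2). ∎

The feasible set of $(P_{\lambda,\varepsilon})$ is therefore nonempty, and it is closed and convex. Since $\varepsilon>0$, the problem has a unique solution by Section 2.1.

The second lemma concerns the unregularized problem alone.

**Lemma 3.2.** *Let $u_n\in L^2(\Gamma)$ and $r_n\in L^2(\Omega)$ satisfy*

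$$r_n+Su_n\in K,\qquad \|r_n\|_\Omega\to0,\qquad \limsup_{n\to\infty}f(u_n)\le f(\bar u).$$

*Then $u_n\to\bar u$ strongly in $L^2(\Gamma)$.*

*Proof.* The sequence $\{u_n\}$ is bounded, because $f(u_n)\ge\frac\alpha2\|u_n\|_\Gamma^2$. Let $\tilde u$ be the weak limit of any weakly convergent subsequence. Then $S\tilde u\in K$ since $K$ is weakly closed, and $f(\tilde u)\le f(\bar u)$ by weak lower semicontinuity. Uniqueness for $(P)$ gives $\tilde u=\bar u$, so the whole sequence converges weakly to $\bar u$. Expanding the quadratic functional $f$ at $\bar u$, we obtain

$$\frac\alpha2\|u_n-\bar u\|_\Gamma^2\le f(u_n)-f(\bar u)-f'(\bar u)(u_n-\bar u).$$

The last term tends to zero by weak convergence. Hence the upper limit of the right-hand side is at most zero. ∎

### 3.2. The limit $\lambda\to0$

**Assumption 3.1.** *The positive numbers $\lambda_n$ and $\varepsilon_n$ satisfy*

$$\lambda_n\to0,\qquad \sup_n\frac{\varepsilon_n}{\lambda_n}<\infty,\qquad \frac{\lambda_n^2}{\varepsilon_n}\to0.$$

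Under the rule (1.3), the two quotients equal $\sigma_0\lambda_n^{\sigma_1}$ and $\lambda_n^{1-\sigma_1}/\sigma_0$. So Assumption 3.1 holds for every positive null sequence $\{\lambda_n\}$, including in the case $\sigma_1=0$. The following theorem thus contains [8, Theorem 3.4].

**Theorem 3.1.** *Let the assumptions of Section 2 and Assumption 3.1 hold, and let $v_n$ be the solution of $(P_{\lambda_n,\varepsilon_n})$. Then $S^\star v_n\to\bar u$ strongly in $L^2(\Gamma)$.*

*Proof.* Let $w_n$ and $\hat u_n=S^\star w_n$ be given by Lemma 3.1 for $\lambda=\lambda_n$. By (3.2), we have $\lambda_nw_n\to0$, hence $S\hat u_n=S\bar u-\lambda_nw_n\to S\bar u$. Together with $\|\hat u_n\|_\Gamma\le\|\bar u\|_\Gamma$, this gives $\limsup f(\hat u_n)\le f(\bar u)$. Lemma 3.2 with $u_n=\hat u_n$ and $r_n=\lambda_nw_n$ yields $\hat u_n\to\bar u$. Inserting this in (3.1), we find

$$\varepsilon_n\|w_n\|_\Omega^2=\frac{\varepsilon_n}{\lambda_n}\,(\bar u-\hat u_n,\hat u_n)_\Gamma\to0.$$

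Since $v_n$ is optimal and $w_n$ is feasible for $(P_{\lambda_n,\varepsilon_n})$,

$$f(S^\star v_n)+\frac{\varepsilon_n}2\|v_n\|_\Omega^2\le f(\hat u_n)+\frac{\varepsilon_n}2\|w_n\|_\Omega^2\to f(\bar u).$$

Both terms on the left are nonnegative. Therefore $\limsup f(S^\star v_n)\le f(\bar u)$, and $\varepsilon_n\|v_n\|_\Omega^2$ is bounded. It follows that

$$\|\lambda_nv_n\|_\Omega^2=\frac{\lambda_n^2}{\varepsilon_n}\cdot\varepsilon_n\|v_n\|_\Omega^2\to0.$$

Lemma 3.2 with $u_n=S^\star v_n$ and $r_n=\lambda_nv_n$ now gives the assertion. ∎

## 4. Scope of the argument

**4.1. Comparison with earlier proofs.** The proof in [8] builds feasible points from uniform estimates of the state. For this it needs the density of $S^\star(\mathcal C(\bar\Omega))$ in $L^2(\Gamma)$, a Slater point, and the continuity of $u\mapsto y$ from $L^2(\Gamma)$ into $\mathcal C(\bar\Omega)$. The last property, cf. [1], is the source of the restriction $N=2$. The extension in [9] relies on the spectral theorem for compact operators.

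Section 3 uses only that $S$ is bounded and linear and that $K$ is closed and convex. Theorem 3.1 therefore holds, with the same proof, for every such operator between real Hilbert spaces and every such set, provided that $\alpha>0$ and $Su\in K$ for some $u$.

**4.2. The parameter conditions.** In this abstract setting, the condition $\lambda_n^2/\varepsilon_n\to0$ cannot be omitted. Take

$$S:\mathbb R\to\mathbb R^2,\quad Su=(u,u),\qquad K=\{y\in\mathbb R^2\mid y_1\ge1\},\qquad y_d=0,\qquad\alpha=2.$$

Then $f(u)=2u^2$ and $\bar u=1$. For $\varepsilon=\lambda^2$, the vector $v=(1/\lambda,-1/\lambda)$ satisfies $S^\star v=0$, is feasible for $(P_{\lambda,\varepsilon})$, and has objective value $1$. The regularized optimal control thus has modulus at most $1/\sqrt2$ for every $\lambda>0$, and it does not converge to $\bar u$.

We make no claim for rules with $\varepsilon_n/\lambda_n$ unbounded. Such rules are also excluded by (1.3).

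## REFERENCES

[1] E. Casas. Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.*, 31:993–1006, 1993.

[2] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[3] E. S. Levitin and B. T. Polyak. Convergence of minimizing sequences in conditional extremum problems. *Soviet Math. Dokl.*, 7:764–767, 1966.

[4] C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optim. Methods Softw.*, 22:871–899, 2007.

[5] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[6] I. Neitzel. A note on source term representation for control-and-state-constrained parabolic control problems with purely time-dependent control. INS Preprint 2206, Universität Bonn, 2022.

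[7] I. Neitzel and F. Tröltzsch. On regularization methods for the numerical solution of parabolic control problems with pointwise state constraints. *ESAIM Control Optim. Calc. Var.*, 15:426–453, 2009.

[8] F. Tröltzsch and I. Yousept. A regularization method for the numerical solution of elliptic boundary control problems with pointwise state constraints. *Comput. Optim. Appl.*, 42:43–66, 2009. Theorem numbers refer to the preprint version.

[9] F. Tröltzsch and I. Yousept. Source representation strategy for optimal boundary control problems with state constraints. *Z. Anal. Anwend.*, 28:189–203, 2009.
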